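# The Price of Self-Compatibility: Accurate and Compatible Causal Discovery on Gaussian Polytrees Needs Doubly Exponentially Many Samples in the Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** A causal discovery algorithm can be checked without ground truth by running it on several subsets of variables and asking whether the outputs are projections of one graph. If its assumptions hold, it passes this check in the large-sample limit. We determine the cost of making this guarantee uniform over standardized Gaussian polytrees with noise variances at least $1/2$. Faithfulness is automatic in this class, but edges may be arbitrarily weak. We only ask the algorithm to recover, with probability $0.999$, those polytrees on three or four nodes whose edges have strength at least $r\le 1/64$. For $n\ge12$ variables and $\epsilon\le10^{-3}$, keeping the worst-case probability of incompatible outputs below $\epsilon$ then takes
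$$m=(1/r)^{2^{\Theta(n/\epsilon)}}$$
samples. The lower bound holds for every algorithm. FCI attains it when its test threshold is random and shared by all runs. For deterministic algorithms with the same accuracy, no sample size suffices. The lower bounds extend to linear non-Gaussian chains.

## 1 INTRODUCTION

Causal graphs learned from observational data can rarely be compared with the truth. Faller et al. (2024) proposed to compare them with each other. The outputs of an algorithm on different subsets of variables should be latent projections of a common directed acyclic graph (DAG), a property they call graphical *self-compatibility*. Their Lemma 1 justifies the check: for each fixed distribution that meets the algorithm's assumptions on the chosen subsets, the probability of an incompatibility tends to zero.

To read an incompatibility as evidence against the assumptions, a user needs more. The distribution is unknown, so the probability must be small uniformly over a model class at the available sample size. Uniform *correctness* is known to be impossible (Robins et al., 2003). This does not settle the matter, since an algorithm may miss a weak edge and remain compatible, provided that it misses the edge coherently on all subsets.

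We show that uniform compatibility is possible on Gaussian polytrees, and we determine its price.

**Our contributions.** Let $n$ be the number of variables and $m$ the sample size.

- For every consistent algorithm, $n\ge 12$ and large $m$, the worst-case probability of incompatibility on Gaussian polytrees is $\Omega(\min\{1,n/\log\log m\})$. For deterministic algorithms it is at least $1-(19/20)^{\lfloor n/12\rfloor}$. Subsets of four variables suffice to show this (Section 2.1).
- FCI with a shared random threshold matches the first bound, on all subsets simultaneously. The two bounds give the trade-off between compatibility and the strength of detectable edges (Section 2.2).
- The lower bounds carry over to linear non-Gaussian chains. The rate $1/\log\log m$ is attainable on every compact semialgebraic family of faithful Gaussians (Section 2.3).
- For fixed $n\ge16$, the same rate is optimal for the worst-case expected graphical incompatibility score on Gaussian polytrees, with random half-size subsets (Section 3).

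### 1.1 Motivational Example

Consider a chain $X_0\to X_1\to\cdots$ in which variables at distance $\ell$ have correlation $4^{-\ell}$. Suppose an algorithm reports that $X_0$ is an unconfounded cause of $X_\ell$, and that $X_\ell$ is an unconfounded cause of $X_{2\ell}$. Compatibility forces the same report for $X_0$ and $X_{2\ell}$. After about $\log\log m$ doublings, the algorithm must report a causal relation between variables that it cannot tell from independent ones. So compatibility fails at one of these scales.

A random seed can hide which scale fails, but there are only $\log\log m$ to choose from. An algorithm could also try to let its error probability grow gradually from scale to scale. The main step of our proof rules this out.

## 2 COMPATIBILITY AT FINITE SAMPLE SIZE

**Notation.** The matrix $\mathbf X$ holds $m$ i.i.d. samples of the variables in $V=\{1,\dots,n\}$. Its columns in $S\subseteq V$, kept in their order, form $\mathbf X_S$. The partial correlation of $X_i$ and $X_j$ given $X_C$ is $\rho_{ij\cdot C}$. Logarithms without a subscript are natural.

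**Causal models.** An *algorithm* $\mathcal A$ is a measurable function of a data matrix and of a random seed $\omega$ that is independent of the data. It returns a partial ancestral graph (PAG), a completed partially directed acyclic graph (CPDAG), an acyclic directed mixed graph (ADMG), or a failure symbol. All runs use the same seed. The algorithm is *deterministic* if it ignores $\omega$. We write $L(H,S)$ for the latent projection of $H$ onto $S$ in the relevant graph class.

**Definition 1 (graphical compatibility; Faller et al., 2024).** Outputs $G_1,\dots,G_k$ on $S_1,\dots,S_k$ are *compatible* if some DAG $H$, possibly with further nodes, satisfies $L(H,S_i)=G_i$ for all $i$.

**Definition 2 (Gaussian polytrees).** The class $\mathcal T_n$ consists of the models
$$X_v=\sum_{u\to v}\beta_{uv}X_u+N_v,\qquad v\in V,$$
on DAGs whose skeleton is a forest. The edge coefficients are nonzero, the $N_v$ are independent centred Gaussians, $\operatorname{Var}X_v=1$ and $\operatorname{Var}N_v\ge1/2$.

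Here $\beta_{uv}$ is the correlation along the edge. All these models are faithful (Lemma 3), so every marginal meets the assumptions of FCI. An output is *correct* if its separation statements are exactly those of the true graph. An algorithm is *consistent* on a class if, for each member, it is correct with probability tending to one.

**Definition 3 (accuracy and risk).** Fix $m$. An algorithm is *$(r,\delta)$-accurate* if it is correct with probability at least $1-\delta$ on each model in $\mathcal T_3\cup\mathcal T_4$ whose edges all satisfy $|\beta_{uv}|\ge r$. Its *incompatibility risk* is
$$R_n(\mathcal A)=\sup_{P\in\mathcal T_n}\Pr\big[\text{the outputs }\mathcal A(\mathbf X_S),\ S\subseteq V,\ |S|\ge2,\text{ are incompatible}\big].$$

Some accuracy must be required, since always returning the empty graph has risk zero. Definition 3 does not ask for correctness on weak edges or on large graphs.

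Throughout, $r\le1/64$ and $m\ge1/r$, and we define $\Lambda\ge0$ by
$$m=(1/r)^{2^\Lambda}.$$
Detecting a single correlation of size $r$ takes about $r^{-2}$ samples, which corresponds to $\Lambda\approx1$. For fixed $r$ we have $\Lambda=\log_2\log m+O(1)$. All proofs are in Section A2.

### 2.1 A Lower Bound for All Algorithms

**Theorem 1 (unavoidable incompatibility).** Let $g=\lfloor n/12\rfloor\ge1$ and $\delta\le10^{-3}$. Every $(r,\delta)$-accurate algorithm satisfies
$$R_n(\mathcal A)\ge(1-400\delta)\Big(1-\exp\Big(-\frac{g}{20(\Lambda+2)}\Big)\Big).\tag{1}$$
If it is deterministic, then
$$R_n(\mathcal A)\ge1-(19/20)^g.\tag{2}$$
Both bounds already hold for the outputs on $6g$ fixed subsets of size four. Accuracy is only needed on at most four models in $\mathcal T_4$, which depend on $r$ alone.

By the last sentence, the theorem applies to every algorithm that is consistent on $\mathcal T_4$, with $r=1/64$ and $\delta\to0$. Its risk is therefore $\Omega(\min\{1,n/\log\log m\})$, and it tends to one if $n/\log\log m\to\infty$.

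More power makes matters worse. If an algorithm is $(m^{-a},10^{-3})$-accurate for a fixed $a\in(0,1)$, then $\Lambda=\log_2(1/a)$. Its risk stays bounded away from zero, even with a shared seed.

**Remark 1.** Each twelve-variable component in the proof is a marginal of one fixed model with all coefficients $1/4$. Weak dependence arises only from long paths. No node has two children, so every subset is causally sufficient and also meets the assumptions of PC and GES.

### 2.2 Can the Bound Be Attained?

**Definition 4 (randomized FCI).** Draw $U$ uniformly from $[\Lambda/4,3\Lambda/4]$, once for all runs, and put $\tau=r^{2^U}$. On each subset run FCI, accepting $X_i\perp\!\!\!\perp X_j\mid X_C$ iff $|\hat\rho_{ij\cdot C}|\le\tau$. Here $\hat\rho$ is computed from $\mathbf X_S^\top\mathbf X_S/m$. An output that is not the PAG of a projected DAG is replaced by the empty graph.

**Theorem 2 (a matching algorithm).** For $\Lambda\ge48$, randomized FCI is $(r,20/\sqrt m)$-accurate and has $R_n\le24n/\Lambda$ for all $n$. For fixed $r$ it is consistent on every $\mathcal T_n$.

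The proof shows that, for most thresholds, all tests answer as if one fixed set of weak edges had been deleted. The outputs may be wrong, but they are projections of the same pruned polytree.

**Corollary 1 (the price of self-compatibility).** Let $n\ge12$ and consider $(r,10^{-3})$-accurate algorithms.

1. For $\Lambda\ge48$,
$$\tfrac1{2000}\min\{1,n/\Lambda\}\le\inf_{\mathcal A}R_n(\mathcal A)\le24\min\{1,n/\Lambda\}.$$
2. For $\epsilon\le10^{-3}$, an algorithm with $R_n\le\epsilon$ exists if $\Lambda\ge24n/\epsilon$, and only if $\Lambda\ge\lfloor n/12\rfloor/(50\epsilon)$.

The second part is the sample size stated in the abstract. For twelve variables and $\epsilon=10^{-3}$ it requires $m\ge64^{2^{20}}$, a number with more than a million digits.

### 2.3 Other Model Classes

Non-Gaussian noise makes the direction of an edge identifiable from the pair alone (Shimizu et al., 2006). It does not remove the obstacle. Let $N_t$, $t\in\mathbb Z$, be independent and uniform on $[-1,1]$, and put $X_t=\sum_{s\ge0}4^{-s}N_{t-s}$.

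**Theorem 3 (linear non-Gaussian chains).** Let $\delta\le10^{-3}$ and let $\mathcal A$ output ADMGs. Suppose it returns the single edge from the first to the second variable

- with probability at least $1-\delta$ on $(X_0,X_\ell)$, whenever $\ell\ge1$ and $4^{-\ell}\ge r$, and
- with probability at most $\delta$ on two independent copies of $X_0$.

Put $g=\lfloor n/5\rfloor\ge1$. There are a linear non-Gaussian model on $n$ variables, made of disjoint directed chains, and $5g$ pairs on which the outputs are incompatible with probability at least the right side of (1). For deterministic $\mathcal A$, the probability is at least the right side of (2).

Among compact semialgebraic families of faithful Gaussians, polytrees already have the slowest rate.

**Proposition 1 (compact faithful families).** Let $\mathcal K$ be a compact semialgebraic set of positive definite $n\times n$ matrices. Suppose that for each $\Sigma\in\mathcal K$ the vanishing partial correlations are exactly the $d$-separations on $V$ of some DAG, possibly with hidden nodes. Then randomized FCI with $r=1/64$ has incompatible outputs with probability $O_{\mathcal K}(1/\log\log m)$, uniformly over $\mathcal N(0,\Sigma)$ with $\Sigma\in\mathcal K$.

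Faithfulness alone is not enough. This follows by combining the motivating example of Faller et al. (2024) with the continuity argument of Robins et al. (2003).

**Proposition 2 (all faithful models).** For every $(r,\delta)$-accurate algorithm, the supremum of the probability of incompatible outputs over faithful linear Gaussian DAG models on five variables is at least $1-2\delta$.

## 3 INCOMPATIBILITY SCORE

For practical use, Faller et al. (2024) draw $S_1,\dots,S_k$ uniformly among the subsets of size $\lceil n/2\rceil$ and average structural Hamming distances:
$$\kappa^G=\frac1k\sum_{i=1}^k\operatorname{SHD}\big(L(\mathcal A(\mathbf X),S_i),\mathcal A(\mathbf X_{S_i})\big).$$
The slow rate persists for these larger, random subsets.

**Corollary 2 (optimal rate of the score).** Fix $n\ge16$. Let $\mathcal A$ be consistent on $\mathcal T_{\lceil n/2\rceil}$, and let each of its outputs be the PAG of a projected DAG. There is $c_n>0$, depending only on $n$, such that for all large $m$,
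$$\sup_{P\in\mathcal T_n}\mathbb E\,\kappa^G\ge\frac{c_n}{\log\log m}.$$
For randomized FCI with $r=1/64$, this supremum is $O(n^3/\log\log m)$.

## 4 RELATED WORK

We know of no earlier minimax bound on the probability that causal outputs on different subsets contradict each other.

**Evaluation without ground truth.** The closest result is the pointwise guarantee of Faller et al. (2024). Schkoda et al. (2024) evaluate algorithms by predicting the dependence of a held-out pair. Jahn and Janzing (2026) study compatibility of bivariate statements and prove a polynomial sample bound for estimating their linear score. Their statements are fixed in advance, while ours are learned from the sample. Faltenbacher et al. (2026) measure incoherence between PC's tests and its output, and observe that weak edges on a chain can produce a false collider. Faller and Janzing (2026) ask which redundant tests can detect errors. These works analyse particular checks, whereas Theorem 1 constrains all accurate algorithms.

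**Uniform guarantees.** The impossibility result of Robins et al. (2003) can be avoided by strong faithfulness (Zhang and Spirtes, 2003; Kalisch and Bühlmann, 2007), which is restrictive even for trees (Uhler et al., 2013). Kelly and Mayo-Wilson (2010) show that consistent methods can be forced to change their conclusions repeatedly as the sample grows. We compare conclusions drawn from a single sample.

**Techniques.** Shared random thresholds are a standard device in replicable learning (Impagliazzo et al., 2022), from which we borrow the idea. Witsenhausen (1975) used maximal correlation to limit the agreement of decisions based on dependent sequences. Lemma 1(c) is the known Y-structure argument (Mani et al., 2006). Lemma 3 is a quantitative, directed relative of the faithfulness of Gaussian trees (Becker et al., 2000). Conflicts between logical consistency and optimality of general tests are studied by Izbicki and Esteves (2015).

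## 5 CONCLUSION

On Gaussian polytrees, the pointwise guarantee behind self-compatibility can be made uniform. For accurate algorithms this requires randomization and a sample size that is doubly exponential in $n/\epsilon$. An incompatibility always shows that some output is wrong. It need not indicate a violated assumption, and an algorithm that detects polynomially weak edges cannot make it uniformly rare.

These are worst-case statements, and the constants are not optimized. They do not contradict the empirical usefulness of the score on graphs with short paths and strong edges. We treat only graphical compatibility, and we prove no matching upper bound for non-Gaussian models.

# Appendix

## A1 FORMAL DEFINITIONS AND KNOWN RESULTS

Every node is its own ancestor, and its other ancestors are called *proper*. The *chain* on $(v_1,\dots,v_4)$ is $v_1\to v_2\to v_3\to v_4$. The *Y-structure* on $(z_1,z_2,x,y)$ has the edges $z_1\to x$, $z_2\to x$ and $x\to y$. The *maximal correlation* $\operatorname{mc}(A,B)$ is the supremum of $\operatorname{corr}(f(A),h(B))$ over non-constant square-integrable $f,h$. We use the following results.

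- **(F1)** In a DAG, $C$ $d$-separates $i$ and $j$ iff it separates them in the moral graph of the ancestors of $C\cup\{i,j\}$ (Lauritzen, 1996).
- **(F2)** The separation statements of $L(H,S)$ are the $d$-separations of $H$ within $S$ (Richardson and Spirtes, 2002; Richardson et al., 2023).
- **(F3)** In a linear Gaussian DAG model, $d$-separation implies zero partial correlation. The converse holds for almost all parameters (Spirtes et al., 2000).
- **(F4)** If all tests on $S$ agree with $d$-separation in a DAG $H$, then FCI with the complete orientation rules returns the PAG $L(H,S)$ (Zhang, 2008).
- **(F5)** Passing from $(A,B)$ to $m$ i.i.d. copies does not change $\operatorname{mc}$ (Witsenhausen, 1975). For jointly Gaussian vectors, linear $f,h$ suffice (Kolmogorov and Rozanov, 1960).
- **(F6)** If $f,h$ are continuous semialgebraic functions on a compact semialgebraic set and $f^{-1}(0)\subseteq h^{-1}(0)$, then $|h|^d\le c|f|$ for some $c$ and some integer $d\ge1$ (Łojasiewicz's inequality; Bochnak et al., 1998).

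## A2 PROOFS FOR THE MAIN PAPER

### A2.1 For Theorem 1

In a DAG $H$, write $x\Rightarrow y$ if $x$ is a proper ancestor of $y$ and every directed path from a proper ancestor of $x$ to $y$ visits $x$.

**Lemma 1 (unconfounded causes).**

(a) The relation $\Rightarrow$ is transitive.

(b) The ADMG $L(H,\{x,y\})$ is the single edge $x\to y$ iff $x\Rightarrow y$.

(c) If $H$ has exactly the separations of the Y-structure on $(z_1,z_2,x,y)$, then $x$ is a proper ancestor of $y$.

(d) Let $v_1$ be a proper ancestor of $v_2$. Then $H$ has exactly the separations of the chain on $(v_1,\dots,v_4)$ iff $v_2\Rightarrow v_3\Rightarrow v_4$.

*Proof.* (a) Let $x\Rightarrow y\Rightarrow z$. A proper ancestor of $x$ is a proper ancestor of $y$. So a directed path from it to $z$ visits $y$, and the part up to $y$ visits $x$.

(b) Both sides require $x$ to be a proper ancestor of $y$, so assume this. A bidirected edge arises iff some third node has directed paths to $x$ and to $y$ that share only their start. Such a node violates $x\Rightarrow y$. Conversely, take a directed path that violates $x\Rightarrow y$. The last ancestor of $x$ on it is such a third node.

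For (c) and (d) we use an observation. Suppose $u$ and $y$ are connected given $\emptyset$ and separated by $x$. Then $x$ lies on a collider-free path between them, so $x$ is an ancestor of $u$ or of $y$.

(c) If $x$ were not an ancestor of $y$, it would be an ancestor of both $z_1$ and $z_2$. But these are separated by $\emptyset$.

(d) Let $u$ be a proper ancestor of $x$, with $u,y$ connected given $\emptyset$ and separated by $x$. By the observation and acyclicity, $x$ is an ancestor of $y$. In the moral graph of the ancestors of $y$, the proper ancestors of $x$ induce a connected subgraph, because the parents of $x$ are pairwise joined. A directed path from one of them to $y$ that avoids $x$ would therefore contradict (F1). Hence $x\Rightarrow y$. Applying this to $(v_1,v_2,v_3)$ and then to $(v_2,v_3,v_4)$ proves one direction.

Now assume $v_2\Rightarrow v_3\Rightarrow v_4$. Take $i<j$ and a subset $C$ of the other two nodes. If $C$ contains no $v_l$ with $i<l<j$, then by acyclicity a directed path from $v_i$ to $v_j$ avoids $C$, and the two are connected.

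Otherwise take such a $v_l\in C$. By (a), $v_l\Rightarrow v_4$. Let $D$ be the proper ancestors of $v_l$, and let $D'$ be the ancestors of $v_4$ outside $D\cup\{v_l\}$. No edge goes from $D'$ to $D\cup\{v_l\}$, by definition. No edge goes from $D$ to $D'$, since it would extend to a directed path to $v_4$ that avoids $v_l$. Thus each ancestor of $v_4$ lies, together with its parents, in $D\cup\{v_l\}$ or in $D'\cup\{v_l\}$. So $v_l$ separates $v_i\in D$ from $v_j\in D'$ in the moral graph of the ancestors of $v_4$. This graph contains the one required by (F1). ∎

**The construction.** Let $Z_1,Z_2$ be independent standard Gaussians and put
$$X_0=\tfrac14(Z_1+Z_2)+N_0,\qquad X_{t+1}=\tfrac14X_t+N_{t+1},$$
with independent Gaussian noises that make all variances one. Define the blocks $B_t=(X_t,X_{t+1})$.

For $\ell\ge3$, the law $Q_\ell$ of $(B_t,B_{t+\ell})$ does not depend on $t$. It is the chain with coefficients $(1/4,\,4^{1-\ell},\,1/4)$. Let $Q_\infty$ be the law of two independent blocks, and let $Q_Y$ be the law of $(Z_1,Z_2,B_0)$.

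The *gadget of length $\ell$* consists of $Z_1,Z_2$ and the five blocks at times
$$(t_0,\dots,t_4)=(0,\ 3,\ 3+\ell,\ 3+2\ell,\ 6+2\ell),$$
listed in this order. Its law belongs to $\mathcal T_{12}$. We use six subsets:

| Subset | Variables | Law |
|---|---|---|
| $S_0$ | $Z_1,Z_2,B_{t_0}$ | $Q_Y$ |
| $S_1$ | $B_{t_0},B_{t_1}$ | $Q_3$ |
| $S_2$ | $B_{t_1},B_{t_2}$ | $Q_\ell$ |
| $S_3$ | $B_{t_2},B_{t_3}$ | $Q_\ell$ |
| $S_4$ | $B_{t_3},B_{t_4}$ | $Q_3$ |
| $S_5$ | $B_{t_0},B_{t_4}$ | $Q_{2\ell+6}$ |

The two short outer links keep the run on $S_5$ from coordinating its errors with the runs on $S_2$ and $S_3$.

**Lemma 2 (the gadget).**

(a) If the outputs on $S_0,\dots,S_4$ are correct and the output on $S_5$ is not, the six outputs are incompatible.

(b) For $O=(B_{t_0},B_{t_4})$ and $I=(B_{t_1},B_{t_2},B_{t_3})$, we have $\operatorname{mc}(O,I)\le1/4$.

*Proof.* (a) Suppose $H$ witnesses compatibility. By (F2) and Lemma 1(c), $X_0$ is a proper ancestor of $X_1$ in $H$. Apply Lemma 1(d) to $S_1,\dots,S_4$ in turn. This gives
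$$X_{t_{i-1}+1}\Rightarrow X_{t_i}\Rightarrow X_{t_i+1},\qquad i=1,\dots,4,$$
where each conclusion supplies the hypothesis of the next application. By transitivity, $X_1\Rightarrow X_{t_4}\Rightarrow X_{t_4+1}$. By Lemma 1(d), the output on $S_5$ is correct, a contradiction.

(b) Let $f_0,f_4,h$ be linear functions of $B_{t_0},B_{t_4},I$, with standard deviations $s_0,s_4,1$. The three groups occupy time intervals that are at least two steps apart. By the Markov property, any two of the functions have correlation at most $1/16$ in absolute value. Hence
$$|\operatorname{Cov}(f_0+f_4,h)|\le\frac{s_0+s_4}{16},\qquad\operatorname{Var}(f_0+f_4)\ge s_0^2+s_4^2-\frac{s_0s_4}8\ge\frac{(s_0+s_4)^2}4.$$
The claim follows from (F5). ∎

*Proof of Theorem 1.* **Scales.** Put
$$\ell_0=\lfloor\log_4(1/r)\rfloor\ge3,\qquad\ell_{j+1}=2\ell_j+6,\qquad J=\lceil\Lambda\rceil+1\le\Lambda+2.$$
Since $\ell_0\ge\frac12\log_4(1/r)$, we have $\ell_J\ge2^J\ell_0+6\ge\log_4m+6$. The middle coefficient of $Q_{\ell_J}$ is thus $w\le4^{-5}/m$. Consequently
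$$\operatorname{KL}(Q_{\ell_J}^{\otimes m}\,\|\,Q_\infty^{\otimes m})=-\tfrac m2\log(1-w^2)\le mw^2\le4^{-10}.$$
By Pinsker's inequality, the total variation distance is below $1/4$.

**A critical scale for most seeds.** Fix $\omega$. Let $q(\ell)$ be the probability that the output on $m$ samples from $Q_\ell$ does not have exactly the separations of the chain. Let $y$ be the probability of an incorrect output on $Q_Y$. Put
$$e(\omega)=y+2q(3)+q(\ell_0)+\big(1-q(\infty)\big).$$
All edges of $Q_Y,Q_3,Q_{\ell_0},Q_\infty$ have coefficients at least $r$, so $\mathbb E\,e(\omega)\le5\delta$. This is our only use of accuracy.

Call $\omega$ *regular* if $e(\omega)\le1/80$. By Markov's inequality this has probability at least $1-400\delta$. For a deterministic algorithm, $e\le5\delta$, so every seed is regular.

For a regular seed, $q(\ell_0)\le1/4$ and $q(\ell_J)\ge q(\infty)-1/4>1/4$. So there is $j=j(\omega)<J$ with
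$$q(\ell_j)\le1/4<q(\ell_{j+1}).$$

**Incompatibility at the critical scale.** Keep this seed and sample from the gadget of length $\ell_j$. Let $E$ be the event that the outputs on $S_2$ and $S_3$ are both correct. Let $F$ be the event that the output on $S_5$ is incorrect. Then $\Pr E\ge1/2$ and $\Pr F>1/4$.

The event $E$ depends only on the samples of $I$, and $F$ only on those of $O$. Indicators have standard deviation at most $1/2$. So Lemma 2(b) and (F5) give, for every $m$,
$$\Pr(E\cap F)\ge\frac12\cdot\frac14-\frac14\cdot\frac12\cdot\frac12=\frac1{16}.$$
The probability of an error on $S_0$, $S_1$ or $S_4$ is at most $y+2q(3)\le1/80$. By Lemma 2(a), the outputs are incompatible with probability at least $1/16-1/80=1/20$.

**Many gadgets.** Take $g$ independent gadgets and fill up to $n$ variables with isolated standard Gaussians. For a deterministic algorithm, give all gadgets the critical length. Their outputs are independent, which proves (2).

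In general, choose the $g$ lengths independently and uniformly from $\ell_0,\dots,\ell_{J-1}$. Given a regular seed, the gadgets yield incompatible outputs independently, each with probability at least $1/(20J)$. The overall probability is therefore at least $(1-400\delta)(1-e^{-g/(20J)})$. Some fixed choice of lengths reaches this average, which proves (1). ∎

### A2.2 For Theorem 2

Rescaling variables changes neither population nor sample partial correlations. So we rescale a model in $\mathcal T_n$ to unit noise variances. With $\sigma_v^2=\operatorname{Var}N_v$, the new coefficients are $b_{uv}=\beta_{uv}\sigma_u/\sigma_v$. The parents of a node in a polytree are independent, so $\beta_{uv}^2\le1-\sigma_v^2\le\sigma_v^2$. Hence
$$\beta_{uv}^2/2\le b_{uv}^2\le1.$$
Let $M$ have entries $M_{vv}=1$, $M_{vu}=-b_{uv}$ for $u\to v$, and zero otherwise. The precision matrix is $\Theta=M^\top M$ and the covariance is $\Sigma=\Theta^{-1}$.

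**Lemma 3 (no cancellation).** Consider a polytree with unit noise variances, edge set $\mathcal E$ and $0<|b_e|\le1$. If $i$ and $j$ are $d$-connected given $C$, then
$$|\rho_{ij\cdot C}|\ge\prod_{e\in\mathcal E}\frac{b_e^2}2.$$

*Proof.* Put $W=V\setminus C$. The conditional covariance of $X_W$ is $(\Theta_{W,W})^{-1}$. By Cramer's rule,
$$|\rho_{ij\cdot C}|=\frac{|D|}{\sqrt{\det\Theta_{W-i,W-i}\,\det\Theta_{W-j,W-j}}},\qquad D=\det\Theta_{W-j,W-i}.$$
By Hadamard's inequality, the denominator is at most $\prod_v(1+\operatorname{outdeg}v)\le2^{|\mathcal E|}$.

The Cauchy–Binet and Leibniz formulas give
$$D=\sum_{\phi,\psi}\operatorname{sgn}(\psi^{-1}\phi)\prod_{w\in W-j}M_{\phi(w),w}\prod_{w\in W-i}M_{\psi(w),w}.$$
The sum runs over injections $\phi:W-j\to V$ and $\psi:W-i\to V$ with the same image. The sign is that of a bijection between ordered sets.

Consider the bipartite graph on the rows and columns of $M$ whose edges are the nonzero entries. It is a forest, because contracting the diagonal entries yields the skeleton of the polytree. In a nonzero term, $\phi$ and $\psi$ are matchings in this forest. They cover the same vertices, except that only $\phi$ covers column $i$ and only $\psi$ covers column $j$. Their symmetric difference contains no cycle, so it is the unique path $\pi$ between these two columns.

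It follows that $\psi^{-1}\phi$ moves each column of $\pi$ other than $j$ to the next one and fixes all other columns. This bijection is the same in every nonzero term. Each such term is therefore a common sign, times the product of the entries on $\pi$, times the squared product of the entries shared by $\phi$ and $\psi$. So all nonzero terms have the same sign. Each has absolute value at least $\prod_eb_e^2$, since it uses every entry at most twice.

If there were no nonzero term, $D$ would vanish for all coefficients on this graph. By rescaling, $\rho_{ij\cdot C}$ would then vanish for all parameters, contradicting (F3). ∎

**Lemma 4 (perturbation).** If $\Sigma\succ0$, $0\le\gamma<1$ and $(1-\gamma)\Sigma\preceq\Sigma'\preceq(1+\gamma)\Sigma$, then corresponding partial correlations differ by at most $2\gamma$.

*Proof.* A conditional variance is the minimum of a quadratic form over regression coefficients. So the $2\times2$ conditional covariance matrices $A,A'$ satisfy the same inequalities. Rescale so that $A$ has unit diagonal. Then $A'-A=A^{1/2}FA^{1/2}$ with $\|F\|\le\gamma$, so all entries differ by at most $\gamma$. For the partial correlations $\rho=A_{12}$ and $\rho'$ we get
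$$|\rho'-\rho|\le|\rho'|\,\Big|1-\sqrt{A'_{11}A'_{22}}\Big|+|A'_{12}-A_{12}|\le2\gamma.\qquad∎$$

*Proof of Theorem 2.* The risk bound is trivial for $n>\Lambda$, so let $n\le\Lambda$. For $\Lambda\ge48$ we have $2^U\ge2^{\Lambda/4}\ge5\Lambda$ and $2^{\Lambda-2}\ge2\cdot2^U$. Therefore
$$\tau\le64^{-5\Lambda},\qquad8n^3\tau<1,\qquad m^{-1/4}\le\tau^2.\tag{3}$$

**Sampling error.** For $\hat\Sigma=\mathbf X^\top\mathbf X/m$, the matrix $\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-\mathrm{Id}$ has expected squared Frobenius norm $n(n+1)/m$. By Markov's inequality and Lemma 4, with probability at least $1-n(n+1)/\sqrt m$,
$$|\hat\rho_{ij\cdot C}-\rho_{ij\cdot C}|\le2m^{-1/4}\le2\tau^2\quad\text{for all }i,j,C.\tag{4}$$

**Most thresholds are good.** Put $T=\log(1/\tau)$ and $a_e=\log(2/b_e^2)>0$. Call $T$ *good* if
$$\sum_{e:\,a_e\le4T}a_e\le T/2.$$
The other values of $T$ satisfy
$$\int_0^\infty\mathbf 1[T\text{ not good}]\,\frac{dT}T\le\sum_e\int_{a_e/4}^\infty\frac{2a_e}{T^2}\,dT\le8(n-1).$$
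The variable $\log T$ is uniform on an interval of length $(\Lambda/2)\log2$. Hence $T$ fails to be good with probability at most $24(n-1)/\Lambda$.

**A good threshold describes a pruned polytree.** Delete all edges with $a_e>4T$. Call the resulting graph $H$, its covariance $\Sigma^\circ$ and its partial correlations $\rho^\circ$. Deleted edges have $|b_e|\le\sqrt2\,\tau^2$.

Each entry of $M^{-1}$ is zero or the product of the coefficients along one directed path. So each entry of $\Sigma=M^{-1}M^{-\top}$ is a sum of at most $n$ products, and pruning changes it by at most $\sqrt2\,n\tau^2$. Thus $\|\Sigma^\circ-\Sigma\|\le\sqrt2\,n^2\tau^2$. Also $\lambda_{\min}(\Sigma)\ge\|M\|_F^{-2}\ge1/(2n)$. Lemma 4 therefore applies with $\gamma=3n^3\tau^2$. On the event (4), it follows from (3) that
$$|\hat\rho_{ij\cdot C}-\rho^\circ_{ij\cdot C}|\le8n^3\tau^2<\tau.$$

If $C$ separates $i,j$ in $H$, then $\rho^\circ_{ij\cdot C}=0$ and the test accepts. If it does not and $T$ is good, Lemma 3 gives $|\rho^\circ_{ij\cdot C}|\ge e^{-T/2}=\sqrt\tau\ge2\tau$, and the test rejects. By (F4), the output on every subset $S$ is $L(H,S)$. Since $m\ge64^{2^\Lambda}$ and $n\le\Lambda$, we conclude that
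$$R_n\le\frac{24(n-1)}\Lambda+\frac{n(n+1)}{\sqrt m}\le\frac{24n}\Lambda.$$

**Accuracy and consistency.** If all edges have $|\beta_e|\ge r$, then $a_e\le\log(4/r^2)\le\frac52\log(1/r)$. Hence $\sum_ea_e\le\frac52\Lambda\log(1/r)\le T/2$. Every possible $T$ is then good and no edge is deleted, so the output is correct on the event (4). For $n\le4$ this gives the stated accuracy. For a fixed model and fixed $r$, the smallest possible $T$ tends to infinity with $m$. So $\sum_ea_e\le T/2$ holds eventually, which gives consistency. ∎

### A2.3 For Corollary 1

The upper bounds follow from Theorem 2, because $20/\sqrt m\le10^{-3}$ for $\Lambda\ge48$. For the lower bounds, (1) gives $R_n\ge0.6(1-e^{-x})$ with $x=g/(20(\Lambda+2))$.

In part 1, $g\ge n/24$ and $20(\Lambda+2)\le21\Lambda$, so $x\ge n/(504\Lambda)$. Now use $1-e^{-x}\ge\frac12\min\{1,x\}$.

In part 2, $R_n\le\epsilon\le10^{-3}$ forces $x\le2\epsilon$. Hence $\Lambda\ge g/(40\epsilon)-2\ge g/(50\epsilon)$. ∎

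### A2.4 For Theorem 3

Use the gadget of Section A2.1 for the uniform-noise process, with one-variable blocks $B_t=X_t$ and without $Z_1,Z_2,S_0$. It is a linear chain on five variables. Its noises are independent weighted sums of uniform variables, hence non-Gaussian.

Let $Q_\ell$ be the law of $(X_0,X_\ell)$ and $Q_\infty$ the product of its marginals. Let $q(\ell)$ be the probability of not returning the single forward edge, and put $y=0$. With these changes, and with isolated uniform variables as padding, the proof of Theorem 1 applies once we check three facts.

*The analogue of Lemma 2(a).* By Lemma 1(a,b), single forward edges on $S_1,\dots,S_4$ force the single forward edge on $S_5$.

*Total variation.* Since $|X_t|\le4/3$, the contribution of $X_t$ to $X_{t+\ell}$ is at most $\eta_\ell=\frac434^{-\ell}$ in absolute value. All shifts of $N_{t+\ell}$ by at most $\eta_\ell$ have density $1/2$ on $[-1+\eta_\ell,1-\eta_\ell]$. So the law of $X_{t+\ell}$ given $X_t=x$ has the form
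$$(1-\eta_\ell)\,\nu+\eta_\ell\,K(x,\cdot)\tag{5}$$
for a probability measure $\nu$ and a Markov kernel $K$. Both $Q_\ell$ and $Q_\infty$ thus dominate $(1-\eta_\ell)\operatorname{Law}(X_0)\otimes\nu$. Their $m$-fold products are within total variation $m\eta_\ell$, which is below $1/4$ for $\ell=\ell_J$.

*The analogue of Lemma 2(b).* Put $\eta=\eta_3=1/48$. Suppose the law of some variable $B$ given some variable $A$ has the form (5) with weight $\eta$. For centred $f(B)$,
$$\operatorname{Var}\mathbb E[f\mid A]\le\eta^2\,\mathbb E(Kf)^2\le\eta^2\,\mathbb E\,K(f^2)\le\eta\,\mathbb Ef^2.$$
So $\operatorname{mc}(A,B)\le\sqrt\eta$, whatever the law of $A$. By the Markov property this applies to $(X_{t_0},I)$. It also applies to $(I,X_{t_4})$ conditionally on $X_{t_0}$.

Let $f(O)$ and $h(I)$ be centred with unit variance, and put $f_0=\mathbb E[f\mid X_{t_0}]$. The first application gives $|\mathbb Ef_0h|\le\sqrt\eta\,\|f_0\|_2$. The second, followed by Cauchy–Schwarz, gives $|\mathbb E(f-f_0)h|\le\sqrt\eta\,\|f-f_0\|_2$. The squares of these two norms sum to one. Hence $\operatorname{mc}(O,I)\le\sqrt{2\eta}<1/4$. ∎

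### A2.5 For Propositions 1 and 2

*Proof of Proposition 1.* For a set $Z$ of triples $z=(i,j,C)$, put $f_Z=\max_{z\in Z}|\rho_z|$, with $f_\emptyset=0$. Let $\mathcal K_Z$ be its zero set in $\mathcal K$. If $\mathcal K_Z$ is empty, $f_Z$ is bounded away from zero on $\mathcal K$. Otherwise (F6) gives $\operatorname{dist}(\Sigma,\mathcal K_Z)^d\le c\,f_Z(\Sigma)$ on $\mathcal K$. As $\mathcal K$ is bounded, we can choose one pair $c,d$ for the finitely many $Z$.

Fix $\Sigma\in\mathcal K$. Call $\tau$ good if no $|\rho_z(\Sigma)|$ lies in $[\tau^{2d},\sqrt\tau]$. Each triple excludes an interval of length at most $\log(4d)$ for $\log\log(1/\tau)$. So $\tau$ is good with probability $1-O_{\mathcal K}(1/\Lambda)$.

For good $\tau$, put $Z=\{z:|\rho_z(\Sigma)|<\tau^{2d}\}$. Once $m$ is large in terms of $\mathcal K$, the set $\mathcal K_Z$ is nonempty and contains some $\Sigma^\circ$ within $O_{\mathcal K}(\tau^2)$ of $\Sigma$. By Lemma 4 and compactness, the partial correlations outside $Z$ remain nonzero in $\Sigma^\circ$. Thus $Z$ is exactly the set of $d$-separations on $V$ of some DAG. The bound (4) holds for any nondegenerate centred Gaussian, and on that event the tests accept exactly $Z$. Now apply (F4). ∎

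*Proof of Proposition 2.* Take independent standard Gaussians $Z_1,Z_2$ and
$$X=\tfrac14(Z_1+Z_2)+N_X,\qquad W=\tfrac14X+N_W,\qquad Y=\tfrac4{15}X-\tfrac1{15}W+N_Y,$$
with independent Gaussian noises that make all variances one. The law of $(Z_1,Z_2,X,Y)$ is $Q_Y$. The law of $(X,W,Y)$ is that of the polytree $W\to X\leftarrow Y$ with coefficients $1/4$. With probability at least $1-2\delta$, the two outputs have the separations of these two polytrees.

In a common DAG, $X$ would be an ancestor of $Y$ by Lemma 1(c). The connected nodes $W,X$ would have a common ancestor, and hence so would $W,Y$. This contradicts the separation of $W$ and $Y$ by $\emptyset$.

Faithful parameters are dense by (F3). For fixed $m$, the law of the sample is continuous in the parameters in total variation. The claim follows. ∎

### A2.6 For Corollary 2

Put $h=\lceil n/2\rceil$, so that $0\le h-4\le n-12$. Define an algorithm $\mathcal A'$ for inputs with four columns. It appends $h-4$ independent standard Gaussian columns, runs $\mathcal A$, and projects the result onto the first four nodes. The appended columns are part of its shared seed.

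The algorithm $\mathcal A'$ is consistent on $\mathcal T_4$. By Theorem 1, for large $m$ there is a gadget on which its six outputs are incompatible with probability at least $c/\log\log m$, where $c>0$ is absolute.

Append $n-12$ isolated standard Gaussians to this gadget, and fix a set $W$ of $h-4$ of them. The six graphs $L(\mathcal A(\mathbf X_{S_i\cup W}),S_i)$ have the same joint law as the six outputs of $\mathcal A'$. They are compatible whenever each $\mathcal A(\mathbf X_{S_i\cup W})$ is the projection of $\mathcal A(\mathbf X)$. Therefore
$$\sum_{i=0}^5\Pr\big[\mathcal A(\mathbf X_{S_i\cup W})\ne L(\mathcal A(\mathbf X),S_i\cup W)\big]\ge\frac c{\log\log m}.$$
The sets $S_i\cup W$ are distinct for distinct $(i,W)$, and distinct graphs have SHD at least one. Summing over $W$ gives
$$\mathbb E\,\kappa^G\ge\binom{n-12}{h-4}\binom nh^{-1}\frac c{\log\log m}.$$

For randomized FCI, $\kappa^G=O(n^2)$ always, and $\kappa^G=0$ when its outputs on all subsets are compatible. Theorem 2 gives the upper bound. ∎
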